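\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\samp}{\mathrm{samp}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A law of robustness for generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of robustness of Bubeck and Sellke says that a model with $p$ parameters that fits $n$ noisy samples in $\R^d$ below the noise level has Lipschitz constant at least about $\sqrt{nd/p}$. This law, and its extension to Bregman losses by Das, Batra and Srivastava, concern the training loss. Both works leave robust \emph{generalization} open. We prove a law for the test loss. If $n$ samples do not suffice to learn a task to a given test loss, then a class with $p$ parameters can beat that loss by a constant only with Lipschitz constant $\widetilde\Omega(\sqrt{nd/(kp)})$. The data follow a latent variable model satisfying an isoperimetric condition, and $k$, the entropy of the latent variable, acts as an intrinsic dimension. No label noise or overfitting is assumed, the training procedure is arbitrary, and a corresponding bound holds for the adversarial test error of arbitrary classifiers. We then determine the optimal size of a robust model for \emph{every} finitely supported distribution embedded in $\R^d$ by a Gaussian matrix. Up to logarithmic factors and an arbitrarily small slack in loss and Lipschitz constant, this size is $d$ times an explicit geometric quantity that does not depend on $d$. For all such tasks of low intrinsic dimension, it follows that the smallest robust model is about $d$ times as large as the number of samples needed to learn one, and at least about $d$ times as large as the smallest accurate model.
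\end{abstract}

\section{Introduction}

Neural networks are usually given many more parameters than there are training samples. One benefit of doing so appears when a network is attacked by small perturbations of its input. Madry et al.~\cite{madry} found that robust test accuracy calls for much larger networks than ordinary test accuracy does.

The main theoretical explanation is the \emph{law of robustness}, conjectured by Bubeck, Li and Nagaraj~\cite{BLN} and proved in a universal form by Bubeck and Sellke~\cite{BS}. For covariates in $\R^d$ with Gaussian-like concentration, a model with $p$ bounded parameters whose loss on $n$ training samples is below the noise level has Lipschitz constant $\widetilde\Omega(\sqrt{nd/p})$. Das, Batra and Srivastava~\cite{DBS} extended the law to Bregman divergence losses with vector-valued responses.

These theorems give the price of memorizing noise. The experiments measure test error, which memorizing noise does not improve. A model that stops at the noise level, or that is trained on noiseless labels, is not constrained at all. Bubeck and Sellke call the relation between their law and robust generalization ``a fantastic open problem''. They also raise the possibility of a law without label noise, and note that early stopping might avoid the need for large models~\cite[Sections 1.1 and 1.2]{BS}. The closing section of~\cite{DBS} asks for an extension to robust generalization, and singles out local notions of robustness and models that do not overfit.

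\subsection{Our Contribution}

A law for the test loss needs a new meaning for $n$, since a larger training set cannot make generalization harder. We take $n$ to be the \emph{number of samples that the task requires}. The data distribution must also be unknown when the model class is chosen, since otherwise a class with one member could be optimal. We therefore draw the distribution from a prior.

In our setting each covariate $X\in\R^d$ is generated from a hidden variable $Z$ by an unknown random map. We assume that $X$ is isoperimetric in the sense of~\cite{BS}, given $Z$ and the earlier pairs $(Z_j,X_j)$. Examples include Gaussian mixtures with Gaussian centers, Gaussian process latent variable models~\cite{lawrence}, and hidden manifold models~\cite{goldt} with a monotone Lipschitz nonlinearity. The relation between $Z$ and the label is arbitrary. We write $k$ for the entropy of $Z$. Thus $k\le\log N$ for $N$ clusters, and $k\le s\log Q$ for a manifold with $s$ coordinates, each resolved into $Q$ values.

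\begin{theorem}[\textbf{Main theorem (informal, see Theorem~\ref{thm:main})}]
Consider such a task with a bounded Lipschitz loss, and suppose that no learner reaches expected test loss $R+\eps$ from $n$ samples. Let $\F$ have a bounded Lipschitz parameterization with $p$ parameters. If some procedure, even one that knows the data distribution, selects $L$-Lipschitz models from $\F$ with expected test loss less than $R$, then
\[
L\ \ge\ \widetilde\Omega\left(\eps^2\sqrt{\frac{nd}{kp}}\right).
\]
\end{theorem}

Thus robust generalization requires $p\gtrsim nd/k$, and neither early stopping nor more data can avoid this. The Lipschitz condition can be dropped altogether: adversarial test loss less than $R$ at radius $r$ requires $p\gtrsim r^2nd/k$ (Corollary~\ref{cor:adv}).

The main theorem is sharp up to logarithms on mixtures of clusters. Our second result gives matching bounds for each individual task in a much larger family.

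\begin{theorem}[\textbf{Optimal size (informal, see Theorem~\ref{thm:size} and Corollary~\ref{cor:twosided})}]
Take any distribution of $(Z,Y)$ with $Z$ in a finite subset $\cZ$ of the unit ball of $\R^N$. Embed $Z$ in $\R^d$ by an unknown Gaussian matrix, with or without additive noise. Suppose that the loss is convex and that $d\ge\widetilde\Omega(L^2)$. Then the number of bits that an $L$-Lipschitz model needs to reach test loss $R$ is
\[
\widetilde\Theta\big(d\cdot\tau(L,R)\big),
\]
up to an arbitrarily small slack in $L$ and $R$. The quantity $\tau$ is defined by the latent geometry and does not depend on $d$. For bounded $L$, and with a constant slack, this size is $\widetilde\Theta(d)$ times the sample complexity of robust learning, and $\widetilde\Omega(d)$ times the size needed without robustness. The hidden factors are polynomial in $\log(Nd|\cZ|)$.
\end{theorem}

\noindent\textbf{Comparison to \cite{BS} and \cite{DBS}.}

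\emph{Their approach in our setting.} Both papers take a union bound over a net of the model class, and both require more samples than there are isoperimetric mixture components. The generalization bound of~\cite{BS} has the same requirement. In our setting there is one component for each value of $Z$. For clusters this number is already the sample complexity, and for manifolds it can be far larger, so no bound on $p$ follows. Our bound depends on the number of components only through its logarithm.

\emph{Our proof technique.} Suppose that the hidden variables were revealed along with the samples. The best model in a class of $b$ bits carries at most $b$ bits of information, so one of the first $m$ samples adds at most $b/m$ bits about it. By isoperimetry, so little information changes the expectation of a Lipschitz loss by only about $L\sqrt{b/(md)}$. Hence $m\approx L^2b/d$ samples identify a nearly best model. The hidden variables of these samples have entropy at most $mk$, so a learner can guess them and test its guesses on about $mk$ further samples. A small robust class therefore makes the task easy to learn.

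For the second theorem we show that any robust model can be simulated by one that stores a few entries of the embedding matrix in a suitable basis. The basis is found by greedy conditioning at a sequence of scales.

\emph{Remark on scope.} Our bounds hold in expectation over the prior. The learners that we construct need not be efficient, and the models that match our lower bounds are general Lipschitz functions rather than neural networks.

\subsection{Related work}

\paragraph{Laws for interpolation} Gao et al.~\cite{gao} proved a VC dimension lower bound for robust interpolation of all separated data sets. The law of~\cite{BS} has been extended to covariates without isoperimetry~\cite{wu}, to log-concave and dependent covariates~\cite{peter1,peter2}, to two-layer networks with arbitrary weights~\cite{shmalo}, and to discontinuous classifiers~\cite{vonberg}. More et al.~\cite{more} relate the law to the gap between robust training loss and robust test loss. Their Lipschitz lower bounds still assume a fit below the noise level, and do not involve the number of parameters.

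\paragraph{Robust generalization} Schmidt et al.~\cite{schmidt} showed that robust learning can require more samples than ordinary learning. Nakkiran~\cite{nakkiran} and Li et al.~\cite{li} exhibited particular tasks on which robust classifiers must be much more complex than accurate ones, and Garg et al.~\cite{garg} obtained separations for efficient learners from cryptographic assumptions. Hassani and Javanmard~\cite{hassani} analyzed robust test error for random features. These works treat specially constructed tasks or a fixed architecture, whereas our bounds apply to every latent task and every class of a given size. Brown et al.~\cite{brown} showed that accurate learners for certain cluster tasks must memorize $\Omega(nd)$ bits. That effect is caused by scarce data, while ours persists with unlimited data.

\paragraph{Sources of the techniques} We take isoperimetry and the discretization of the model class from~\cite{BS}. Our upper bound develops their idea of trading size for smoothness by projecting onto fewer coordinates. Combining the chain rule with a change of measure is familiar in Bayesian learning~\cite{russo,xu}. Guessing hidden variables is a form of sample compression with side information~\cite{LW}, which we implement by exponential weights~\cite{CBL}. Our greedy conditioning is related to correlation rounding~\cite{RT} and to presampling in cryptography~\cite{unruh}. Differentiating along a Gaussian rotation goes back to Maurey and Pisier~\cite{pisier}.

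\section{Preliminaries}

\paragraph{Notation} The Euclidean norm is $|\cdot|$. Logarithms, entropy $H$, mutual information $I$ and relative entropy $\KL$ are in base $e$. The letter $C$ denotes an absolute constant that may change from line to line. All maps are assumed measurable.

\paragraph{Bregman divergence losses} A \emph{model} is a map $f:\R^d\to S$. The set of scores $S\subset\R^K$ is either a compact convex set with the Euclidean norm or a cube with the maximum norm. We write $\|\cdot\|$ for this norm. In both cases, an $L$-Lipschitz map from a subset of $\R^d$ to $S$ extends to an $L$-Lipschitz model, by the theorems of Kirszbraun and McShane followed by projection onto $S$.

Labels lie in a set $\Omega$. The loss $\ell:\Omega\times S\to[0,B]$ is $G$-Lipschitz in the score. In Section~\ref{sec:size} we also assume that it is convex in the score. This holds for the Bregman divergence of any convex function $\phi$ in dual coordinates, where it equals $\phi(y)+\phi^*(s)-\langle y,s\rangle$ and $\phi^*$ is the convex conjugate.

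\begin{example}\label{ex:loss}
For the square loss $|y-s|^2$ on a convex set $\Omega=S$ of diameter $D$, we may take $B=D^2$ and $G=2D$. For the cross-entropy loss $\log\sum_je^{s_j}-s_y$ on logits in $S=[-M,M]^K$ with the maximum norm, we may take $B=2M+\log K$ and $G=2$.
\end{example}

\paragraph{Realistic function classes} A class $\F$ of models has \emph{size at most $b$ at scale $\nu$} if each of its subclasses contains a $\nu$-net of at most $e^b$ elements for the distance $\sup_x\|f(x)-g(x)\|$. A finite class has size at most $\log|\F|$ at every scale.

Following~\cite{BS,DBS}, a class $\{f_w\}$ is \emph{$(p,J)$-realistic} if $w$ ranges over a subset of $\R^p$ of finite diameter $W$ and $\sup_x\|f_w(x)-f_{w'}(x)\|\le J|w-w'|$. Neural networks with bounded weights and Lipschitz activations, with inputs projected onto a ball, are of this form. The volume bound for separated sets of parameters shows that such a class has size at most
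\begin{equation}\label{eq:net}
p\log(1+2JW/\nu)
\end{equation}
at scale $\nu$. Conversely, a finite class is realistic with $\lceil\log_2|\F|\rceil$ binary parameters. So bits and parameters are interchangeable up to a logarithm.

\paragraph{Concentration of measure} A distribution $Q$ on $\R^d$ is \emph{$c$-isoperimetric} if every $\Lambda$-Lipschitz $g:\R^d\to\R$ satisfies $\E_Qe^{\lambda(g-\E_Qg)}\le e^{c\lambda^2\Lambda^2/(2d)}$ for all real $\lambda$. Any Gaussian with covariance at most $(c/d)I_d$ is an example.

\begin{fact}[see \cite{BG}]\label{fact:transport}
If $Q$ is $c$-isoperimetric, $g$ is $\Lambda$-Lipschitz and $\KL(P\|Q)<\infty$, then
\[
|\E_Pg-\E_Qg|\le\Lambda\sqrt{2c\,\KL(P\|Q)/d}.
\]
\end{fact}
This follows by optimizing over $\lambda$ in the inequality $\lambda\E_Pg\le\KL(P\|Q)+\log\E_Qe^{\lambda g}$.

\subsection{Tasks and generalization}

\begin{definition}[\textbf{Isoperimetric task}]\label{def:task}
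A \emph{task} consists of a random environment $\Theta$ and triples $(Z_i,X_i,Y_i)_{i\ge1}$ that are i.i.d.\ given $\Theta$. The latent variable $Z_i$ is discrete. The covariate $X_i\in\R^d$ and the label $Y_i\in\Omega$ are independent given $(\Theta,Z_i)$. The law of $(Z_i,Y_i)$ given $\Theta$ depends only on a discrete function $T$ of $\Theta$. We set $k=\max\{1,H(Z_1\mid T)\}$.

The task is \emph{$c$-isoperimetric} if, for every $i$, the conditional law of $X_i$ given $(T,Z_1,\dots,Z_i,X_1,\dots,X_{i-1})$ is almost surely $c$-isoperimetric.
\end{definition}

The variable $T$ allows the latent distribution and the labeling rule to be unknown too. In the informal statements above, $T$ is constant.

\begin{example}\label{ex:tasks}
The following tasks are $c$-isoperimetric for every fixed law of $(Z,Y)$.
\begin{enumerate}
\item \textbf{Gaussian fields.} Let $\Theta=(\Phi(z))_z$ be jointly Gaussian vectors with arbitrary means and correlations. Let $X_i=V_i:=\Phi(Z_i)+\xi_i$, where $\xi_i$ is independent Gaussian noise and $\mathrm{Cov}(V_i\mid Z_i)\preceq(c/d)I_d$. Conditioning on earlier samples keeps $V_i$ Gaussian and can only decrease its covariance.
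\item \textbf{Hidden manifolds.} Let $X_i=\psi(V_i)$, where $\psi$ is a nondecreasing $1$-Lipschitz function, such as ReLU, applied to each coordinate. Given the latent variables, write $V_1,\dots,V_i$ as affine images of one standard Gaussian vector. An earlier observation confines each coordinate of $V_j$ to a point or an interval. The conditional law of the Gaussian vector is therefore a standard Gaussian on an affine subspace, restricted to a convex set. Such a law is a $1$-Lipschitz image of a standard Gaussian~\cite{caffarelli}, which gives the claim.
\item \textbf{A data set as the population.} Let $\Theta=(x_1,\dots,x_N)$ be independent draws from a $c$-isoperimetric law, and let $X_i=x_{Z_i}$. The conditional law of $X_i$ is either that law or a point mass.
\end{enumerate}
\end{example}

The \emph{test loss} of a model is $R_\Theta(f)=\E[\ell(Y_1,f(X_1))\mid\Theta]$. A \emph{learner} is a possibly randomized map from $(X_i,Y_i)_{i\le n}$ to models. It may depend on the task, but it sees neither $\Theta$ nor the $Z_i$. Let $\cR_n(L)$ be the infimum of $\E R_\Theta(\hat f)$ over learners that use $n$ samples and always return an $L$-Lipschitz model $\hat f$. Let $\F_L$ be the set of $L$-Lipschitz members of $\F$. We say that $\F_L$ \emph{$\eps$-outperforms $n$ samples} if
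\begin{equation}\label{eq:outperform}
\E\inf_{f\in\F_L}R_\Theta(f)<\cR_n(L)-\eps.
\end{equation}
This replaces the overfitting condition of~\cite{BS,DBS}. Since $\cR_n(L)\ge\cR_n(\infty)$, it holds whenever some procedure with outputs in $\F_L$ beats the best unconstrained $n$-sample learner by more than $\eps$.

\section{Proof of the main theorem}

\begin{theorem}\label{thm:main}
Consider a $c$-isoperimetric task, and a $G$-Lipschitz loss with values in $[0,B]$. Let $0<\eps\le B$ and $n\ge2+9B^2H(T)/\eps^2$. Let $\F$ have size at most $b>0$ at scale $\eps/(3G)$. If $\F_L$ $\eps$-outperforms $n$ samples, then
\begin{equation}\label{eq:main}
L>\frac{\eps^2}{15BG}\sqrt{\frac{nd}{ckb}}.
\end{equation}
For a $(p,J)$-realistic class one may take $b=p\log(1+6GJW/\eps)$.
\end{theorem}

\paragraph{Remark} The condition on $H(T)$ plays the role of the condition on the number of mixture components in~\cite{BS,DBS}, and cannot be omitted. Consider $N$ known points at mutual distance at least $1$, with unknown independent labels in $\{\pm1\}$. Learning takes $\Omega(N)$ samples, but $N$ bits describe a perfect $2$-Lipschitz model in any dimension.

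\begin{example}\label{ex:clusters}
In Example~\ref{ex:tasks}(3), let $Z$ be uniform, label half of the indices $+1$ and the others $-1$, and use the square loss on $[-1,1]$. After $n\le N/10$ samples, a test index is new with probability at least $9/10$. In that case its covariate says nothing more about it. Even given the earlier indices, its label then has conditional mean at most $n/(N-n)\le1/9$ in absolute value. Hence $\cR_n(\infty)\ge\frac9{10}\cdot\frac{80}{81}=\frac89$.

Here the test loss is the training loss on $x_1,\dots,x_N$. So Theorem~\ref{thm:main} gives $L=\widetilde\Omega(\sqrt{Nd/p})$ for fitting these labels to loss $1/2$. This is the interpolation law for pure noise, up to a factor $\sqrt{\log N}$.
\end{example}

We work with losses rather than models. Let $\cU$ be a family of at most $e^b$ functions $u:\R^d\times\Omega\to[0,B]$, each $\Lambda$-Lipschitz in its first argument. Put
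\[
R_\Theta(u)=\E[u(X_1,Y_1)\mid\Theta],\qquad \OPT=\E\min_{u\in\cU}R_\Theta(u),\qquad \cG_i=\big(T,(Z_j,X_j)_{j<i}\big).
\]
The first lemma shows that few samples suffice if the latent variables are revealed.

\begin{lemma}\label{lem:revealed}
For each integer $m\ge1$ there are $i\le m$ and a $\cG_i$-measurable $\hat u\in\cU$ with
\[
\E R_\Theta(\hat u)\le\OPT+\Lambda\sqrt{\frac{2cb}{md}}.
\]
\end{lemma}

\begin{proof}
Let $u^*$ minimize $R_\Theta$ over $\cU$, with ties broken in a fixed order. By the chain rule,
\[
b\ge H(u^*\mid T)\ge\sum_{i=1}^mI(u^*;Z_i,X_i\mid\cG_i)\ge\sum_{i=1}^mI(u^*;X_i\mid\cG_i,Z_i).
\]
Fix $i$ for which the last summand is at most $b/m$. Let $Q$ be the law of $X_i$ given $(\cG_i,Z_i)$, and let $P$ be its law given $(\cG_i,Z_i,u^*)$. Then $Q$ is $c$-isoperimetric and $\E\,\KL(P\|Q)\le b/m$.

For fixed $u\in\cU$, put $g_u(x)=\E[u(x,Y_i)\mid T,Z_i]$, which is $\Lambda$-Lipschitz in $x$. Given $(\Theta,\cG_i,Z_i,X_i)$, the law of $Y_i$ depends only on $(T,Z_i)$. Therefore $\OPT=\E u^*(X_i,Y_i)=\E\int g_{u^*}\,dP$. Fact~\ref{fact:transport} and Jensen's inequality give
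\begin{equation}\label{eq:decouple}
\E\int g_{u^*}\,dQ\le\OPT+\Lambda\sqrt{\frac{2cb}{md}}.
\end{equation}
For fixed $u$, define
\[
v(u):=\E\Big[\int g_u\,dQ\,\Big|\,\cG_i\Big]=\E[u(X_i,Y_i)\mid\cG_i]=\E[R_\Theta(u)\mid\cG_i].
\]
The integral here is a function of $(\cG_i,Z_i)$. Moreover $Z_i$ and $u^*$ are independent given $\cG_i$, because the law of $Z_i$ given $(\Theta,\cG_i)$ depends only on $T$. So the left side of \eqref{eq:decouple} equals $\E v(u^*)$. Let $\hat u$ minimize $v$. Then $\hat u$ is $\cG_i$-measurable, and $\E R_\Theta(\hat u)=\E v(\hat u)\le\E v(u^*)$.
\end{proof}

The second lemma removes the need to see the latent variables.

\begin{lemma}\label{lem:learner}
Let $0<\eps\le B$, and suppose that
\[
n\ge2+\frac{9B^2H(T)}{\eps^2}\qquad\text{and}\qquad n\ge\frac{225\,ckB^2\Lambda^2b}{\eps^4d}.
\]
Then there is a randomized rule that sees only $(X_j,Y_j)_{j\le n}$ and returns $\tilde u\in\cU$ with $\E R_\Theta(\tilde u)\le\OPT+2\eps/3$.
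\end{lemma}

\begin{proof}
Put $\mu=18c\Lambda^2b/(\eps^2d)$ and $m=\lfloor\mu\rfloor+1$. Lemma~\ref{lem:revealed} gives $i\le m$ and $\hat u$ with $\E R_\Theta(\hat u)\le\OPT+\eps/3$. The hidden part of $\cG_i$ is $A=(T,Z_1,\dots,Z_{i-1})$, and $H(A)\le H(T)+k\mu$. Averaging the two assumptions on $n$, and using $kB^2/\eps^2\ge1$, we get
\begin{equation}\label{eq:nprime}
n':=n-m+1\ge n-\mu\ge1+\frac{9B^2H(A)}{2\eps^2}.
\end{equation}

For each possible value $a$ of $A$, let $u_a\in\cU$ be the value of $\hat u$ at $(a,X_1,\dots,X_{i-1})$. These candidates are determined by the observed data, and $u_A=\hat u$. If $H(A)=0$, return $u_A$. Otherwise fix $\lambda>0$, and for $m\le t\le n+1$ set
\[
w_t(a)=\Pr[A=a]\exp\Big(-\lambda\sum_{m\le j<t}u_a(X_j,Y_j)\Big),\qquad W_t=\sum_aw_t(a).
\]
The rule draws $t$ uniformly from $\{m,\dots,n\}$, draws $a$ with probability $w_t(a)/W_t$, and returns $\tilde u=u_a$.

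Let $l_t=\sum_aw_t(a)u_a(X_t,Y_t)/W_t$. Hoeffding's lemma gives $\log(W_{t+1}/W_t)\le-\lambda l_t+\lambda^2B^2/8$. Since $W_m=1$ and $W_{n+1}\ge w_{n+1}(A)$,
\[
\sum_{t=m}^nl_t\le\sum_{t=m}^nu_A(X_t,Y_t)+\frac1\lambda\log\frac1{w_m(A)}+\frac{\lambda B^2n'}8.
\]
Given $\Theta$, sample $t$ is independent of $A$, the candidates and $w_t$. Taking expectations yields
\[
\E R_\Theta(\tilde u)\le\E R_\Theta(\hat u)+\frac{H(A)}{\lambda n'}+\frac{\lambda B^2}8.
\]
For the best $\lambda$, the last two terms sum to $B\sqrt{H(A)/(2n')}$. This is at most $\eps/3$ by \eqref{eq:nprime}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an $\eps/(3G)$-net of $\F_L$ inside $\F_L$, with at most $e^b$ elements. Let $\cU$ consist of the functions $\ell(y,f(x))$ for $f$ in the net. Then we may take $\Lambda=GL$, and $\OPT\le\E\inf_{f\in\F_L}R_\Theta(f)+\eps/3$.

If \eqref{eq:main} fails, both assumptions of Lemma~\ref{lem:learner} hold. We obtain a learner with outputs in $\F_L$, which shows that $\cR_n(L)\le\E\inf_{f\in\F_L}R_\Theta(f)+\eps$. This contradicts \eqref{eq:outperform}. The last assertion follows from \eqref{eq:net}.
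\end{proof}

\section{Specializing the result to specific losses}

In this section the task is $c$-isoperimetric, $0<\eps\le B$, and $n\ge2+9B^2H(T)/\eps^2$. Proofs of all corollaries are in Appendix~\ref{app}.

\begin{corollary}[\textbf{Regression and classification}]\label{cor:losses}
Let $\F$ be $(p,J)$-realistic, and suppose that $\F_L$ $\eps$-outperforms $n$ samples. For the square loss on a set of diameter $D$,
\[
L>\frac{\eps^2}{30D^3}\sqrt{\frac{nd}{ck\,p\log(1+12DJW/\eps)}}.
\]
For the cross-entropy loss with logits in $[-M,M]^K$, where $L$ bounds the Lipschitz constant of each logit,
\[
L>\frac{\eps^2}{30(2M+\log K)}\sqrt{\frac{nd}{ck\,p\log(1+12JW/\eps)}}.
\]
\end{corollary}

Experiments usually measure robustness locally, at the test points. The \emph{adversarial test loss} at radius $r$ is
\[
R^r_\Theta(f)=\E\Big[\sup_{|x'-X_1|<r}\ell(Y_1,f(x'))\,\Big|\,\Theta\Big].
\]
Let $\cR_n^r$ be the infimum of $\E R_\Theta^r(\hat f)$ over all learners that use $n$ samples. Again $\cR_n^r\ge\cR_n(\infty)$. The next result makes no continuity assumption on the models as functions of $x$.

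\begin{corollary}[\textbf{Adversarial test loss}]\label{cor:adv}
Let $\F$ have size at most $b$ at scale $\eps/(3G)$. If $\E\inf_{f\in\F}R_\Theta^r(f)<\cR_n^{r/2}-\eps$, then
\[
b>\frac{\eps^4}{900\,cB^4}\cdot\frac{r^2nd}{k}.
\]
The same holds for any finite class of classifiers under the zero-one loss, with $B=1$ and $b=\log|\F|$.
\end{corollary}

\section{The optimal size for Gaussian embeddings}\label{sec:size}

Fix $\sigma\in[0,1]$ and any law of $(Z,Y)$ with $Z$ in a finite subset $\cZ$ of the unit ball of $\R^N$. Its \emph{Gaussian embedding} in dimension $d$ is the task
\[
X=\Gamma Z+\sigma\xi.
\]
Here $\Theta=\Gamma$ is a $d\times N$ matrix with independent $\mathcal N(0,1/d)$ entries, and $\xi\sim\mathcal N(0,I_d/d)$ is drawn afresh for each sample. This task is $2$-isoperimetric, with $T$ constant. The dimension $N$ may be much larger than $d$, and the coordinates of $\Gamma z$ are independent Gaussian processes with an arbitrary kernel $\langle z,z'\rangle$. Throughout this section the loss is convex in the score.

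Let $\size_d(L,R)$ be the least value of $\log|\F|$ over finite classes of $L$-Lipschitz models with $\E\min_{f\in\F}R_\Gamma(f)\le R$. The class may be designed for the law of $(Z,Y)$. Let $\samp_d(L,R)$ be the least number of samples from which a learner with $L$-Lipschitz outputs reaches expected test loss at most $R$. An infimum over the empty set is $\infty$.

To treat signal and noise together, identify each $z\in\cZ$ with $(z,\sigma,0)\in\R^{N+2}$. Let $\tG$ be $\Gamma$ with two more independent Gaussian columns, so that a test covariate can be written as $\tG Z$. For a subspace $E\subseteq\R^N\subset\R^{N+2}$, let $P_E$ be the orthogonal projection onto $E$, and put
\[
\rho_E(\theta)=|\theta-P_E\theta|,\qquad \delta_E(\theta,\theta')^2=|P_E(\theta-\theta')|^2+\big(\rho_E(\theta)-\rho_E(\theta')\big)^2.
\]
Equivalently, $\delta_E(\theta,\theta')$ is the distance from $\theta$ to the sphere
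\[
O_E(\theta')=\{\theta'':P_E\theta''=P_E\theta',\ |\theta''|=|\theta'|\}.
\]
These spheres shrink as $E$ grows, so $\delta_E$ increases with $E$. On $\cZ$ we have $\delta_{\R^N}(z,z')=|z-z'|$. One can think of $\delta_E$ as the distance visible to a model that knows $\Gamma$ only on $E$.

\begin{definition}[\textbf{Sketch complexity}]
A \emph{sketch} is a finite increasing chain of subspaces $E_j\subseteq\R^N$, with nonnegative weights $\omega_j$ that sum to one. Its \emph{cost} is $\sum_j\omega_j\dim E_j$, and its distance $\Delta$ is given by $\Delta^2=\sum_j\omega_j\delta_{E_j}^2$. The \emph{sketch complexity} $\tau(L,R)$ is the infimum of the costs of sketches for which some $h:\cZ\to S$ satisfies
\[
\E\,\ell(Y,h(Z))\le R\qquad\text{and}\qquad\|h(z)-h(z')\|\le L\,\Delta(z,z')\quad\text{for all }z,z'\in\cZ.
\]
\end{definition}

This definition involves neither $d$ nor $\Gamma$.

\begin{theorem}\label{thm:size}
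Let $L>0$, $R\ge0$, $0<\gamma\le1$ and $0<\eps\le B$.
\begin{enumerate}
\item[(a)] For every $d$,
\[
\size_d(L,R)+1\ \ge\ \frac{\gamma^2}{C\log(2Nd)}\cdot d\,\tau\big((1+\gamma)L,R\big).
\]
\item[(b)] If $d\ge d_0(L,\gamma,\eps):=\big\lceil C\big(\tfrac{GL}{\gamma\eps}\big)^2\log(2N)\log(2N|\cZ|B/\eps)\big\rceil$, then
\[
\size_d\big((1+\gamma)L,R+\eps\big)\ \le\ C\log(2NdB/\eps)\cdot d\,\tau(L,R).
\]
\end{enumerate}
\end{theorem}

\subsection{From a model to a sketch}

Let $\F$ attain $b=\size_d(L,R)<\infty$. Let $f^*$ minimize $R_\Gamma$ over $\F$, so that $f^*$ is a function of $\Gamma$ with entropy at most $b$. Define
\[
h(\theta)=\E f^*(\tG\theta)\in S,\qquad\theta\in\R^{N+2}.
\]
This map is $L$-Lipschitz, because $\E|\tG(\theta-\theta')|\le|\theta-\theta'|$. Convexity of the loss gives $\E\,\ell(Y,h(Z))\le R$. We must find a cheap sketch for which $h$ is still Lipschitz.

Call a subspace $E\subseteq\R^N$ \emph{$\eta$-saturated} if
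\begin{equation}\label{eq:sat}
I(f^*;\tG u,\tG v\mid\tG P_E)\le\eta^2d/2\qquad\text{for all }u,v\in\R^N.
\end{equation}
The inequality then holds for all $u,v\in\R^{N+2}$, since the last two columns of $\tG$ are independent of $(\Gamma,f^*)$.

\begin{lemma}\label{lem:rotation}
If $E$ is $\eta$-saturated and $\theta\in O_E(\theta')$, then $\|h(\theta)-h(\theta')\|\le\frac\pi2\eta L|\theta-\theta'|$.
\end{lemma}

\begin{proof}
Write $\theta=a+\rho u$ and $\theta'=a+\rho u'$, with $a\in E$ and unit vectors $u,u'\in E^\perp$. Since $\dim E^\perp\ge2$, there is a unit speed arc $(u_t)_{0\le t\le\alpha}$ of a great circle in $E^\perp$ from $u$ to $u'$, with $\rho\alpha\le\frac\pi2|\theta-\theta'|$.

Compose each member of $\F$ with a fixed linear functional of norm one, and let $g$ be the function obtained from $f^*$. By mollification and uniform approximation, we may assume that these functions are smooth, with gradients of norm at most $L$. Then
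\[
\frac{d}{dt}\E g(\tG a+\rho\tG u_t)=\rho\,\E\big\langle\nabla g(\tG a+\rho\tG u_t),V\big\rangle,\qquad V=\tG\dot u_t.
\]
The unit vector $\dot u_t$ is orthogonal to $E$ and to $u_t$. So $V\sim\mathcal N(0,I_d/d)$ is independent of $\mathcal H=(\tG P_E,\tG u_t)$. The gradient is a function of $(\mathcal H,f^*)$. Hence the absolute value of the derivative is at most
\[
\rho L\,\E\big|\E[V\mid\mathcal H,f^*]\big|\le\rho L\sqrt{2I(f^*;V\mid\mathcal H)/d}\le\rho L\eta.
\]
The first inequality is Fact~\ref{fact:transport} for linear functions, followed by Jensen's inequality. The second follows from \eqref{eq:sat} and the chain rule. Integrate over $t$ and take the supremum over functionals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(a)]
Put $q=\lceil\log_2(Nd)\rceil$ and $\eta_j=\gamma2^{-j}/(6\pi)$.

\emph{The subspaces.} Start with $E=\{0\}$. In stage $j=0,\dots,q$, as long as $E$ is not $\eta_j$-saturated, add to it a pair $u,v$ that violates \eqref{eq:sat}. Let $s_j$ be the number of steps in stage $j$, and let $E_j$ be the subspace at its end. Each of these steps increases $I(f^*;\tG P_E)$ by more than $\eta_j^2d/2$, and this quantity never exceeds $b$. Thus $\sum_js_j\eta_j^2\le2b/d$.

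Set $E_{q+1}=\R^N$. We have $\dim E_j\le2(s_0+\dots+s_j)$ for $j\le q$, and $\eta_{q+1}^2N\le1/d$. Summing geometric series gives
\begin{equation}\label{eq:budget}
\sum_{j=0}^{q+1}\eta_j^2\dim E_j\le\frac83\sum_{j=0}^qs_j\eta_j^2+\frac1d\le\frac{6(b+1)}d.
\end{equation}

\emph{A path between two points.} Fix $z,z'\in\cZ$ and write $\delta_j=\delta_{E_j}(z,z')$. For $j\le q$, let $\theta_j$ be a point of $O_{E_j}(z')$ nearest to $z$, and let $\theta_{q+1}=z'$. Then $|z-\theta_j|=\delta_j$ for all $j\le q+1$. Both $\theta_j$ and $\theta_{j+1}$ lie on $O_{E_j}(z')$, and $|\theta_j-\theta_{j+1}|\le\delta_j+\delta_{j+1}\le2\delta_{j+1}$. Use the Lipschitz bound for the step from $z$ to $\theta_0$, and Lemma~\ref{lem:rotation} for all later steps. This gives
\begin{equation}\label{eq:chain}
\|h(z)-h(z')\|\le L\Big(\delta_0+\sum_{j=1}^{q+1}a_j\delta_j\Big),\qquad a_j=2\pi\eta_j=\frac{\gamma2^{-j}}3.
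\end{equation}

\emph{The weights.} Let $\omega_j=\min\{a_j,(q+1)a_j^2/\gamma\}$ for $1\le j\le q+1$. Let $\omega_0=1-\sum_{j\ge1}\omega_j$, which is at least $1-\gamma/3$. Then
\[
\frac1{\omega_0}+\sum_{j=1}^{q+1}\frac{a_j^2}{\omega_j}\le1+\frac\gamma2+\sum_{j=1}^{q+1}\Big(a_j+\frac\gamma{q+1}\Big)\le(1+\gamma)^2.
\]
By Cauchy--Schwarz, the right side of \eqref{eq:chain} is at most $(1+\gamma)L\,\Delta(z,z')$. Finally, $\omega_j\le C\gamma^{-2}(q+1)\eta_j^2$ for every $j\ge0$. By \eqref{eq:budget}, the cost is at most $C\gamma^{-2}\log(2Nd)(b+1)/d$.
\end{proof}

\subsection{From a sketch to a model}

The model will store a fraction $\omega_j$ of the rows of $\Gamma$, restricted to $E_j$.

\begin{proof}[Proof of Theorem~\ref{thm:size}(b)]
Take a sketch of cost $\tau'$ and a map $h$ as in the definition of $\tau(L,R)$. Extend the chain to a complete flag of $\R^N$. Replace each nonzero $E_j$ by the smallest member of the flag that contains it and whose dimension is $N$ or a power of two. Then merge equal subspaces. This does not decrease $\Delta$. The new sketch has cost at most $2\tau'$ and has $q\le\log_2N+3$ subspaces. Write $P_j$, $\rho_j$ and $\delta_j$ for the objects attached to $E_j$.

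\emph{The stored table.} Choose disjoint blocks of $d_j=\lfloor\omega_jd\rfloor$ coordinates. Let $x^j$ and $\tG_j$ be the parts of $x\in\R^d$ and of $\tG$ in block $j$. In an orthonormal basis of $E_j$, the map $\tG_jP_j$ is a $d_j\times\dim E_j$ matrix with independent $\mathcal N(0,1/d)$ entries. Clip each entry to absolute value at most $2\sqrt{NB/\eps}$, and round it to the nearest multiple of $1/(d\sqrt N)$. Call the resulting linear map $U_j$; it vanishes on $E_j^\perp$.

The table $U=(U_j)$ is a function of $\Gamma$ and has at most $2d\tau'$ entries. So the logarithm of the number of possible tables is at most $Cd\tau'\log(2NdB/\eps)$. There are also at most $dN$ entries, so by Chebyshev's inequality none is clipped, except with probability $\eps/(4B)$. When none is clipped, $U_j-\tG_jP_j$ has operator norm at most $1/\sqrt d$.

\emph{Typical inputs.} Let $t=C_1\sqrt{\log(2N|\cZ|B/\eps)/d}$, for a large absolute constant $C_1$. Call a table \emph{valid} if, for all $j$ and all $z,z'\in\cZ$,
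\[
\big|\,|U_j(z-z')|-\sqrt{\omega_j}\,|P_j(z-z')|\,\big|\le t.
\]
Call $(z,x)\in\cZ\times\R^d$ \emph{consistent} with $U$ if, for all $j$ and all $z'\in\cZ$, the residual $e_j=x^j-U_jz$ satisfies
\[
\big|\,|e_j|-\sqrt{\omega_j}\,\rho_j(z)\,\big|\le t\qquad\text{and}\qquad|\langle e_j,U_j(z-z')\rangle|\le t\,|U_j(z-z')|.
\]
We claim that, with probability at least $1-\eps/(2B)$, the table is valid and every pair $(z,\tG z)$ is consistent with it.

When no entry is clipped, $U_j(z-z')$ and $e_j$ are within $2/\sqrt d$ of $\tG_jP_j(z-z')$ and $\tG_j(z-P_jz)$, respectively. These two vectors have law $\mathcal N(0,s^2I_{d_j}/d)$, with $s=|P_j(z-z')|\le2$ and $s=\rho_j(z)\le2$. The second is independent of $U_j$. The expected norm of such a vector is within $4/\sqrt d$ of $s\sqrt{\omega_j}$. Its norm, and its component in any fixed direction, deviate from their means by more than $t/2$ with probability at most $2e^{-dt^2/32}$. A union bound over at most $3q|\cZ|^2$ conditions proves the claim.

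\emph{Typical inputs are separated.} Let $(z,x)$ and $(z',x')$ be consistent with a valid table, with residuals $e_j$ and $e_j'$. Put $a=U_j(z-z')$. Since $x^j-x'^j=a+e_j-e'_j$,
\[
|x^j-x'^j|^2\ge|a|^2-4t|a|+(|e_j|-|e'_j|)^2.
\]
So the planar vector $(|a|-2t,\ |e_j|-|e'_j|)$ has norm at most $|x^j-x'^j|+2t$. It lies within $4t$ of $\sqrt{\omega_j}\,(|P_j(z-z')|,\ \rho_j(z)-\rho_j(z'))$. Hence $\sqrt{\omega_j}\,\delta_j(z,z')\le|x^j-x'^j|+6t$. Taking the Euclidean norm over $j$ gives
\begin{equation}\label{eq:sep}
\Delta(z,z')\le|x-x'|+\beta,\qquad\beta=6t\sqrt q.
\end{equation}

\emph{The model.} For a valid table, consider the points $x$ that occur in a consistent pair, and take a maximal subset with mutual distances at least $\beta/\gamma$. At each point $x$ of this subset, choose one consistent $z$ and set $f_U(x)=h(z)$. By \eqref{eq:sep}, this map is $(1+\gamma)L$-Lipschitz. Extend it to $\R^d$ with the same constant. If the table is invalid or has no consistent pair, let $f_U$ be constant.

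Any pair $(z,x)$ consistent with a valid table has a chosen pair $(z',x')$ with $|x-x'|\le\beta/\gamma$. Thus
\[
\|f_U(x)-h(z)\|\le\|f_U(x)-f_U(x')\|+\|h(z')-h(z)\|\le(1+\gamma)\frac{L\beta}\gamma+L\Big(\frac\beta\gamma+\beta\Big)\le\frac{4L\beta}\gamma.
\]
For $d\ge d_0$ this is at most $\eps/(2G)$. Together with the claim, we get $\E R_\Gamma(f_U)\le R+\eps/2+B\cdot\eps/(2B)=R+\eps$. The class of all $f_U$ has the stated size with $\tau'$ in place of $\tau(L,R)$. Taking the infimum over sketches completes the proof.
\end{proof}

\subsection{Consequences}

The first two parts of the next corollary say that the relation $p\approx nd$ holds in both directions. The third says that every robust model can be compressed by a factor of about $d/d_0$ if robustness is given up.

\begin{corollary}[\textbf{Size, samples and compression}]\label{cor:twosided}
Consider any Gaussian embedding. Let $0<\eps\le B$, $d\ge d_0=d_0(2L,1,\eps)$ and $\kappa=\log(2NdB/\eps)$. Then
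\begin{align}
\size_d(L,R)&\ge\frac{\eps^4}{450\,kB^2G^2L^2}\cdot d\,\big(\samp_d(L,R+\eps)-2\big),\label{eq:c1}\\
\size_d(2L,R+\eps)&\le C\kappa\cdot d\,\samp_d(L,R),\label{eq:c2}\\
\size_d(\infty,R+\eps)&\le C\kappa^2\cdot\frac{d_0}d\,\big(\size_d(L,R)+1\big).\label{eq:c3}
\end{align}
\end{corollary}

The sketch complexity is easy to compute when the latent distribution is spread over all directions. In the next corollary the labels are noiseless, and the tilde hides powers of $\log(2Nd|\cZ|)$.

\begin{corollary}[\textbf{Well-spread tasks}]\label{cor:spread}
Suppose that $Z\in\R^N$ is a unit vector with $\E ZZ^\top\preceq(2/N)I_N$. Let $Y\in\{\pm1\}$ be a function of $Z$ with mean zero, such that points with opposite labels are at distance at least $1$. Use the square loss on $[-1,1]$. If $L\ge4$ and $d\ge CL^2\log(2N)\log(2N|\cZ|)$, then
\[
\size_d(L,\tfrac12)+1=\widetilde\Theta(Nd/L^2),\qquad\size_d(\infty,\tfrac12)=\widetilde O(N),\qquad\samp_d(L,\tfrac12)=\widetilde O(N).
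\]
\end{corollary}

\begin{example}[Clusters]
Let $Z$ be uniform on the standard basis of $\R^N$, with balanced labels. The argument of Example~\ref{ex:clusters} gives $\cR_n(\infty)\ge8/9$ for $n=\lfloor N/10\rfloor$. So a class of $L$-Lipschitz models of size $\widetilde O(nd/L^2)$ can $\frac13$-outperform $n$ samples. Theorem~\ref{thm:main} is therefore sharp up to logarithms, for $L$ ranging from a constant to nearly $\sqrt d$.
\end{example}

\begin{example}[Random manifolds]
Map $v\in(\R/\mathbb Z)^s$ to $N^{-1/2}(e^{2\pi i\langle\nu,v\rangle})_{\nu\in\{-m,\dots,m\}^s}$, written in real sine and cosine coordinates, where $N=(2m+1)^s$. After applying $\Gamma$, we get a smooth random torus in $\R^d$. On a uniform grid with $Q>2m$ points per side, the latent vector has second moment $I_N/N$. The inner product of two latent vectors is a product of normalized Dirichlet kernels. It is at most $1/2$ if the two points differ by at least $1/(2m+1)$ in some coordinate.

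Corollary~\ref{cor:spread} thus applies to any two classes of equal size that cover half of the grid and are this far apart. Even if they are two parallel bands, an $O(1)$-Lipschitz model needs about $Nd$ parameters, although about $N$ samples suffice to learn one.
\end{example}

\paragraph{Remark} When $\sigma>0$, continuous latent variables can be handled by rounding. Moving $Z$ by at most $\zeta$ changes the expected test loss of $L$-Lipschitz models by at most $GL\zeta$. By Pinsker's inequality, it changes the joint law of $\Gamma$ and $n$ samples by at most $\zeta\sqrt{nd}/(2\sigma)$ in total variation. So polynomial precision is enough.

\section{Discussion}

For isoperimetric tasks, the factor $d$ in the law of robustness is also a cost of generalizing robustly, with the sample complexity in place of the size of the training set. For Gaussian embeddings, the sketch complexity determines this cost task by task. Three questions remain open.
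\begin{enumerate}
\item For which tasks do neural networks, trained by an efficient algorithm, attain the size in Theorem~\ref{thm:size}?
\item The factor $k$ in Theorem~\ref{thm:main} comes only from guessing latent variables. Can it be removed for Gaussian embeddings?
\item What replaces the sketch complexity for $\ell_\infty$ perturbations, or for data produced by a deep random generator?
\end{enumerate}

\appendix
\section{Proofs of the corollaries}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:losses}]
Substitute the constants of Example~\ref{ex:loss} into Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adv}]
For $f\in\F$, define
\[
u_f(x,y)=\sup_{x'\in\R^d}\Big[\ell(y,f(x'))-\frac{2B}r\big(|x'-x|-r/2\big)_+\Big].
\]
This function takes values in $[0,B]$. It is $(2B/r)$-Lipschitz in $x$, as a supremum of such functions. The penalty vanishes for $|x'-x|\le r/2$ and is at least $B$ for $|x'-x|\ge r$. Therefore
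\[
R_\Theta^{r/2}(f)\le R_\Theta(u_f)\le R_\Theta^r(f).
\]
Also $|u_f-u_g|\le G\sup_x\|f(x)-g(x)\|$. Let $\cU$ consist of the $u_f$ for $f$ in an $\eps/(3G)$-net of $\F$. If the claimed bound fails, Lemma~\ref{lem:learner} applies with $\Lambda=2B/r$. It gives $\cR_n^{r/2}\le\E\inf_{f\in\F}R_\Theta^r(f)+\eps$, a contradiction. For a finite class no net is needed, so the loss need not be continuous.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:twosided}]
For \eqref{eq:c1}, apply Lemma~\ref{lem:learner} to the losses of a class attaining $\size_d(L,R)$, with $c=2$, $H(T)=0$ and $\Lambda=GL$.

For \eqref{eq:c2}, by Theorem~\ref{thm:size}(b) it is enough to show that $\tau(L,R)\le n:=\samp_d(L,R)$. Take a learner attaining this value. Fix values of $(Z_i,Y_i)_{i\le n}$ for which its conditional expected test loss is at most $R$. Let $E\subseteq\R^N$ be the span of these latent vectors, without their noise coordinates. The output $\hat f$ is now a function of $\tG P_E$ and of randomness independent of $\tG$, namely the training noise and the learner's coins.

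As before, $h(\theta)=\E\hat f(\tG\theta)$ is $L$-Lipschitz and satisfies $\E\,\ell(Y,h(Z))\le R$. The vector $\tG(\theta-P_E\theta)$ is independent of $(\hat f,\tG P_E)$, and its law depends only on $\rho_E(\theta)$. So $h$ is constant on each sphere $O_E(\theta)$, and hence is $L$-Lipschitz for $\delta_E$. The sketch consisting of $E$ alone has cost at most $n$.

For \eqref{eq:c3}, Theorem~\ref{thm:size}(a) gives $\tau(2L,R)\le C\kappa(\size_d(L,R)+1)/d$. The first $d_0$ coordinates of $X$, multiplied by $\sqrt{d/d_0}$, form the Gaussian embedding of the same latent law in dimension $d_0$. Apply Theorem~\ref{thm:size}(b) in that dimension, and let the models ignore the other coordinates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spread}]
We first show that, for $L'\ge2$ and $0\le R\le1/2$,
\begin{equation}\label{eq:tau}
\frac N{50L'^2}\le\tau(L',R)\le\frac{4N}{L'^2}.
\end{equation}
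For the upper bound, give weight $4/L'^2$ to $\R^N$ and the remaining weight to $\{0\}$, and let $h$ be the label.

For the lower bound, note that $\rho_E(z)^2=1+\sigma^2-|P_Ez|^2$. So the point $(P_Ez,\rho_E(z))$ is within $\sqrt2\,|P_Ez|$ of the fixed point $(0,\sqrt{1+\sigma^2})$. For independent copies $Z,Z'$, this gives $\E\delta_E(Z,Z')^2\le4\E|P_EZ|^2\le8\dim E/N$. Hence, for any admissible sketch of cost $\tau'$ and its map $h$,
\[
\mathrm{Var}\,h(Z)\le\tfrac12L'^2\,\E\Delta(Z,Z')^2\le4L'^2\tau'/N.
\]
On the other hand, $Y$ has variance one and $\E(Y-h(Z))^2\le1/2$. So $\mathrm{Var}\,h(Z)\ge(1-1/\sqrt2)^2>0.08$, which proves \eqref{eq:tau}.

The first assertion now follows from Theorem~\ref{thm:size} with $\gamma=1$, using $L'=2L$ in part (a), and $L'=L/2$ and $R=0$ in part (b). Part (b) also gives $\size_d(4,\frac14)=\widetilde O(Nd)$. The other two assertions follow from this bound by \eqref{eq:c3} and \eqref{eq:c1}, applied with Lipschitz constant $4$ and $R=\eps=\frac14$.
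\end{proof}

\end{document}
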